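# Two-Layer State Space Models are Provably Minimax Optimal in Dynamic Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) mix tokens through filters that do not depend on the input. Nishikawa and Suzuki (2025) nevertheless obtained a Transformer-like estimation bound for SSMs on piecewise $\gamma$-smooth functions, whose important tokens move with the input. Their bound is $n^{-2a^\dagger/(2a^\dagger+1)}$ times a large power of $\log n$ and $\log^{13}V$, where $V$ is the window length. It uses a growing number of convolution layers and requires the importance scores to be separated on every input.

We show that two convolution layers suffice, while one layer needs dimension linear in $V$. For mixed smoothness, a two-layer estimator attains the exact minimax rate $n^{-2a^\dagger/(2a^\dagger+1)}$, with no logarithmic factor, no dependence on $V$, and no knowledge of the smoothness. We also replace separation by a margin condition and identify when learning the ranking becomes the harder part of the problem. For anisotropic smoothness our bound has a subpolynomial factor. An example shows that such a factor is unavoidable, which corrects the earlier statement.

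## 1 Introduction

Attention lets a Transformer decide from its input which tokens to read (Vaswani et al., 2017). SSMs and related long convolutions (Gu et al., 2022; Poli et al., 2023) are cheaper, but their mixing weights are fixed. Any input-dependent selection must therefore come from the fully connected neural networks (FNNs) between the convolutions.

Takakura and Suzuki (2023) introduced a statistical model of such selection. An unknown importance function ranks $V+1$ tokens, and the response is a smooth function of the ranked list plus noise. For this model, the estimation theorem of Nishikawa and Suzuki (2025) states that empirical risk minimization (ERM) over SSMs has risk

$$
O\Big(n^{-\frac{2a^\dagger}{2a^\dagger+1}}(\log n)^{21+10/\alpha+20\beta/\alpha}\log^{13}V\Big). \tag{1}
$$

Here $a^\dagger$ is the effective smoothness, $\alpha$ controls the sparsity of important coordinates, and $\beta$ controls the gaps between scores. Their network extracts one token per convolution, so it has of order $(\log n)^{1/\alpha}$ layers. The gaps must be bounded below on every input, which excludes, for instance, i.i.d. scores with a density. We ask:

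*How much depth, and how much data, does dynamic token selection really cost an SSM?*

Our contributions are the following.

1. One all-ones convolution between two FNNs extracts the $k$ most important tokens simultaneously and exactly. Neither FNN depends on $V$ (Section 3).
2. With two convolution layers, ERM replaces the logarithmic factors in (1) by $\log^5n+\log^2n\log V$. With $O(\log n)$-bit weights they become $\log^3n$ (Theorem 4.4).
3. Our main result (Theorem 4.5) is an adaptive two-layer estimator with risk
$$
O\Big(n^{-\frac{2a^\dagger}{2a^\dagger+1}}+n^{-\frac{\kappa b^\dagger}{\kappa b^\dagger+1}+o(1)}\Big)
$$
uniformly in $V$. Here $b^\dagger$ is the smoothness of the importance function and $\kappa$ is a margin exponent. In the setting of (1), the second term is absent.
4. Lower bounds show that the first term, the exponent of the second term, and the number of layers are optimal (Section 4.4).

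The rates in items 2–4 are for mixed smoothness. For anisotropic smoothness the first term carries an extra factor, which is bounded for fixed $V$ and is $n^{o(1)}$ uniformly in $V$. We prove that it cannot be replaced by a power of $\log n$, so (1) does not hold uniformly in that case.

**Other related works.** Okumoto and Suzuki (2022) introduced the $\gamma$-smooth classes, and Kim et al. (2024) studied the piecewise version for in-context learning. Recent rates for Transformers (Lai and Sun, 2026) and FNNs (Yang and Fan, 2026) concern smoothness classes with no unknown ranking. Ingster and Stepanova (2011) studied anisotropic classes in infinitely many variables.

Our margin condition is modeled on those of Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007). Rates with one term for the pieces and one for their boundaries appear in Imaizumi and Fukumizu (2019). Our selector has the sum-pooling form of Zaheer et al. (2017) and can be read as a continuous counting sort. Our estimator combines truncated least squares (Mourtada et al., 2021) with complexity regularization (Barron, 1991). We use the model of Nishikawa and Suzuki (2025), but none of their lemmas.

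**Notations.** We write $[l]=\{1,\dots,l\}$, $[0:l]=\{0,\dots,l\}$, $\eta(u)=\max\{u,0\}$ and $\operatorname{cas}=\cos+\sin$. The symbol $\log$ has base 2. Let $\mathbb D_m=2^{-m}\mathbb Z\cap[-2^m,2^m]$. Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ may depend on $d,R,\sigma$ and the parameters of Assumption 4.1. They never depend on $n$, $V$, the input distribution or the target.

## 2 Deep Neural Networks with SSMs

An input is a sequence $X=[\dots,x_{-1},x_0]$ with $x_t\in[0,1]^d$. A network has three kinds of layers.

**(i) FNN layer.** The class $\Psi(L,W,S,B)$ consists of ReLU networks of depth at most $L$ and width at most $W$, with at most $S$ nonzero weights and biases, each bounded by $B$. They act on each token separately.

**(ii) Convolution layer.** With window $U$ and dimension $D$, the layer is

$$
g(X)_{l,t}=\sum_{j=0}^{U}\Big(c_{1,l}\cos\frac{2\pi j\varphi_{1,l}}{U+1}+c_{2,l}\sin\frac{2\pi j\varphi_{2,l}}{U+1}\Big)(\mathsf Wx_{t-j})_l,\qquad l\in[D].
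$$

The entries of $\mathsf W\in\mathbb R^{D\times D}$ and $c_1,c_2,\varphi_1,\varphi_2\in\mathbb R^D$ are bounded by $B$.

**(iii) Embedding layer.** The map $\mathrm{Emb}$ is token-wise and affine, from $\mathbb R^d$ to $\mathbb R^D$, with entries bounded by $B$.

For $\mathbf U=(U_1,\dots,U_M)$, let $\mathcal S'(M,\mathbf U,D,L,W,S,B)$ be the class of functions

$$
X\mapsto\operatorname{clip}_R\big((f_M\circ g_M\circ\dots\circ f_1\circ g_1\circ\mathrm{Emb})(X)_0\big).
$$

Here $g_i$ has window $U_i$, $f_M$ has scalar output, and $\operatorname{clip}_R$ projects onto $[-R,R]$. The window may vary between layers, as it does in the constructions of Takakura and Suzuki (2023) and Nishikawa and Suzuki (2025).

## 3 One Convolution Selects All Important Tokens

Imitating softmax brings in $V$, because the weights of all competing tokens must be made small. We instead record, for each of a few thresholds, the number and the sum of the tokens above it. Tokens far enough below a threshold contribute exactly zero.

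**Lemma 3.1 (Simultaneous token selection).** For $k,K\in\mathbb N$ there are FNNs

$$
\mathrm{Enc}:\mathbb R^{1+d}\to\mathbb R^{(d+1)(K+1)},\qquad \mathrm{Dec}:\mathbb R^{(d+1)(K+1)}\to[0,1]^{d\times k}
$$

of depth $O(\log(K+1))$, with $O(dkK)$ nonzero weights, all integers bounded by $\max\{k,K\}$, that have the following property. Let $V+1\ge k$, and number the pairs $(z_j,v_j)\in[0,K]\times[0,1]^d$ so that $z_1\ge\dots\ge z_{V+1}$. If $z_i-z_{i+1}\ge2$ for all $i\le\min\{k,V\}$, then

$$
\mathrm{Dec}\Big(\sum_{j=1}^{V+1}\mathrm{Enc}(z_j,v_j)\Big)=[v_1,\dots,v_k].
$$

The sum is a convolution layer with $U=V$, $\mathsf W=I$, $c_1=\mathbf 1$ and all other parameters zero. The proof is in Appendix B.

## 4 Nonparametric Regression Problem

### 4.1 Problem setting

We observe $n\ge2$ independent copies of $(X,Y)$. Here $X\sim P_X$, $Y=F^\circ(X)+\xi$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. The risk is $\mathcal R(\hat F)=\mathbb E\|\hat F-F^\circ\|_{2,P_X}^2$.

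### 4.2 Piecewise $\gamma$-smooth function class

**Smoothness.** Consider a cube $[0,1]^J$ with $J\subseteq[d]\times\mathbb N$. The functions $\psi_r(z)=\operatorname{cas}(2\pi\langle r,z\rangle)$, for finitely supported $r\in\mathbb Z^J$, form an orthonormal basis under the uniform measure. For finitely supported $s\in\mathbb N_0^J$, put $|s|=\sum_\iota s_\iota$ and

$$
\Lambda_s=\{r:\lfloor2^{s_\iota-1}\rfloor\le|r_\iota|<2^{s_\iota}\text{ for all }\iota\},\qquad \delta_s(u)=\sum_{r\in\Lambda_s}\langle u,\psi_r\rangle\psi_r .
$$

These are the usual dyadic blocks, and $|\Lambda_s|=2^{|s|}$. For a finite set $A$, write $\Lambda(A)=\bigcup_{s\in A}\Lambda_s$ and $u_A=\sum_{s\in A}\delta_s(u)$.

Let $a=(a_{ij})_{i\in[d],j\in\mathbb N}$ be a positive array with increasing rearrangement $\bar a_1\le\bar a_2\le\cdots$. There are two types of smoothness:

$$
\begin{aligned}
&\text{mixed:}&&\gamma_a(s)=\langle a,s\rangle,&&a^\dagger=\bar a_1;\\
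&\text{anisotropic:}&&\gamma_a(s)=\max_\iota a_\iota s_\iota,&&a^\dagger=\Big(\sum_l\bar a_l^{-1}\Big)^{-1}.
\end{aligned}
$$

Fix $\alpha>0$. We call $a$ *admissible* if $\bar a_l\ge l^\alpha$ for all $l$, $a^\dagger>0$, and, in the mixed case, $\bar a_1<\bar a_2$.

**Ranking.** Let $X_{-j}=[\dots,x_{-j-1},x_{-j}]$. An importance function $\mu$ gives $x_{-j}$ the score $\mu(X_{-j})$, for $j\in[0:V]$. Coordinate $(i,j)$ of $\mu$ is entry $i$ of the $j$-th most recent token of its argument.

Let $\Pi(X)\in[0,1]^{d\times(V+1)}$ list these tokens by decreasing score, with ties broken by position. For $i\in[V]$, let $\Delta_i(X)$ be the gap between the $i$-th and $(i+1)$-th largest scores.

**Assumption 4.1.** The target is $F^\circ=f\circ\Pi$, and the following hold for constants $R_0,c_0,c,\beta>0$ and $\kappa\in(0,\infty]$.

(i) On their cubes, $|f|\le R_0$ and $|\mu|\le1$. For all $s$ and all $j\in[0:V]$,
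$$
\|\delta_s(f)\circ\Pi\|_{2,P_X}\le2^{-\gamma_a(s)},\qquad |\delta_s(\mu)(X_{-j})|\le2^{-\gamma_b(s)}\quad\text{a.s.}
$$
The block expansions of $f$ at $\Pi(X)$ and of $\mu$ at $X_{-j}$ converge almost surely to the function values.

(ii) The arrays $a,b$ are admissible, $a_{ij}\ge c_0j^\alpha$, and $b_{ij}\ge c_0\log j$.

(iii) For all $i\in[V]$ and $t\in(0,1)$, we have $P_X(\Delta_i<t\,c\,i^{-\beta})\le t^\kappa$, where $t^\infty=0$.

The clipping level is any constant $R\ge1$ with $R^2\ge R_0^2+\sigma^2$.

**Remark 4.2.** The setting of (1) is $b=a$ and $\kappa=\infty$. Its unit balls bound the $\ell^\theta$ norm of $(2^{\gamma_a(s)}\|\delta_s(f)\circ\Pi\|_{p,P_X})_s$ by one, which implies our block condition for all $p\ge2$ and $\theta\ge1$.

We have made three conventions explicit. The functions agree with their expansions. They are bounded on the whole cube, which bounds their Fourier coefficients. Finally, $\mu$ is controlled uniformly at every position. Takakura and Suzuki (2023) obtain the last property from $p=\infty$ and shift invariance, and Nishikawa and Suzuki (2025) use it in their proof.

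Finite $\kappa$ admits new distributions. For example, i.i.d. scores with a bounded density never satisfy (iii) with $\kappa=\infty$. A union bound over pairs shows that they satisfy it with $\kappa=1$ and $c\asymp V^{-2}$.

### 4.3 Approximation and estimation ability of two-layer SSMs

Let $\nu(t)$ count the pairs $(i,j)\in[d]\times[V+1]$ with $a_{ij}\le t$. With the constant $C_a$ of Lemma A.1, define

$$
\Gamma(T)=\begin{cases}1&\text{(mixed)},\\ \exp(C_a\nu(2T))&\text{(anisotropic)}.\end{cases}
$$

For fixed $V$, this factor is bounded. Uniformly in $V$, it is $2^{o(T)}$ and at most $\exp(C_a(2T)^{1/\alpha})$. Set

$$
T_n=\max\Big\{2,\Big\lfloor\frac{a^\dagger\log n}{2a^\dagger+1}\Big\rfloor\Big\},\qquad \rho_n=\Gamma(T_n)\,n^{-\frac{2a^\dagger}{2a^\dagger+1}}.
$$

We begin with separated scores.

**Theorem 4.3 (Approximation).** Suppose Assumption 4.1 holds with $\kappa=\infty$. For every integer $T\ge2$, there is $F\in\mathcal S'(2,(U_1,V),D,L,W,S,B)$ with $\|F-F^\circ\|_{2,P_X}^2\lesssim\Gamma(T)4^{-T}$, where

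$$
U_1,D\le T^{O(1)},\quad L\lesssim T^2,\quad W\lesssim\Gamma(T)2^{T/a^\dagger},\quad S\lesssim T^2\Gamma(T)2^{T/a^\dagger},\quad B=2^{\bar m},\quad\bar m\lesssim T.
$$

All parameters of $F$ lie in $\mathbb D_{\bar m}$.

**Theorem 4.4 (ERM).** Under the same assumption, an ERM estimator over this class with $T=T_n$ satisfies

$$
\mathcal R(\hat F)\lesssim\rho_n(\log^5n+\log^2n\log V).
$$

If the parameters are restricted to $\mathbb D_{\bar m}$, then $\mathcal R(\hat F)\lesssim\rho_n\log^3n$.

The remaining logarithms pay for training weights that could have been fixed in advance. Our main estimator fixes them. A *candidate* $\zeta$ specifies an arbitrary scoring FNN with dyadic weights, a finite set of blocks $A$, and four integer size parameters. It defines a two-layer SSM $\Phi_\zeta$ that scores the tokens, selects them by Lemma 3.1, and outputs ReLU approximations of $(\psi_r)_{r\in\Lambda(A)}$. Appendix C.1 defines $\Phi_\zeta$ and the description length $\ell(\zeta)$. The estimator has two steps.

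1. For each $\zeta$, compute the minimum-norm least squares vector $\hat w_\zeta$ from the first $\lfloor n/2\rfloor$ observations. Put $F_\zeta=\operatorname{clip}_R(\hat w_\zeta^\top\Phi_\zeta)$.
2. Return $\hat F=F_{\hat\zeta}$, where $\hat\zeta$ minimizes
$$
\sum_{i>\lfloor n/2\rfloor}\big(Y^{(i)}-F_\zeta(X^{(i)})\big)^2+4R^2\ell(\zeta).
$$

Thus $\hat F$ is an SSM with two convolution layers. Besides the data, it uses only $d$, $V$ and $R$.

**Theorem 4.5 (Main theorem).** Under Assumption 4.1, for every $V\ge1$,

$$
\mathcal R(\hat F)\lesssim\rho_n+n^{-\frac{\kappa b^\dagger}{\kappa b^\dagger+1}+o(1)}.
$$

The second term can be omitted if $\kappa b^\dagger>2a^\dagger$, and in particular if $\kappa=\infty$. For mixed smoothness we then have

$$
\mathcal R(\hat F)\le C\,n^{-\frac{2a^\dagger}{2a^\dagger+1}}
$$

with $C$ independent of $n$ and $V$.

The proofs are in Appendices C and D.

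### 4.4 Optimality of the rate and the depth

Let $\mathcal R_n^*$ be the minimax risk over all $(P_X,f,\mu)$ satisfying Assumption 4.1. In this subsection $\beta>1$, which is necessary for bounded scores to be separated for every $V$. The constant $c$ is sufficiently small, depending only on $b$ and $\beta$.

**Theorem 4.6 (Lower bounds).**

(i) Suppose $a$ is mixed, its smallest entry lies in column $j^*$, and $V\ge5(j^*-1)$. Then $\mathcal R_n^*\gtrsim n^{-2a^\dagger/(2a^\dagger+1)}$ for every $\kappa$.

(ii) Suppose $\kappa<\infty$, $b$ is mixed, and its smallest entry lies in the first column. Then $\mathcal R_n^*\gtrsim n^{-\kappa b^\dagger/(\kappa b^\dagger+1)}$ for every $V\ge1$.

(iii) Let $d=1$, $\alpha=2$, $c_0=1$ and $\kappa=\infty$. There are an anisotropic array $a=b$ with $a^\dagger=2$, a constant $c'>0$, and a sequence of pairs $(n,V)$ with $V\asymp\sqrt{\log n}\to\infty$, along which
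$$
\mathcal R_n^*\gtrsim n^{-4/5}\exp\big(c'\sqrt{\log n}\big).
$$

The targets in (i) and (ii) lie in the unit ball with $(p,\theta)=(\infty,1)$. Those in (iii) lie in the unit ball with $(p,\theta)=(2,2)$.

When (i) and (ii) both apply, the minimax exponent is $q/(q+1)$ with $q=\min\{2a^\dagger,\kappa b^\dagger\}$. For $b=a$, the transition is at $\kappa=2$. Part (iii) matches $\Gamma(T_n)$ up to the constant in the exponential, and it exceeds (1).

**Theorem 4.7 (One layer is not enough).** Let $d\ge2$. For every $V$, there is an instance of Assumption 4.1 with $\kappa=\infty$ on which every SSM $F$ with $M=1$ and dimension $D$ satisfies

$$
\|F-F^\circ\|_{2,P_X}^2\ge\frac{\min\{R_0,2^{-a_{21}}\}^2}{4}\Big(1-\frac D{V+1}\Big).
$$

The window, the FNN size and the weights are unrestricted.

Both theorems are proved in Appendix E.

## 5 Conclusion

For importance-based token selection, SSMs need exactly two convolution layers to have size independent of the window. Under mixed smoothness and separated scores, learning the selection costs only a constant factor in risk. When near ties are frequent, it can cost a polynomial factor, whose exponent we determined.

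**Limitations and future work.** We do not address optimization. The log-free rate is proved for the two-step estimator, while our bound for plain ERM retains $\log^3n$. The margin term is sharp only up to $n^{o(1)}$, and the exact anisotropic correction remains open. Our scores do not depend on a later query, so the results do not cover copying or associative recall.

## References

- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
- A. Gu, K. Goel and C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.
- M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. *AISTATS*, 2019.
- Yu. Ingster and N. Stepanova. Estimation and detection of functions from anisotropic Sobolev classes. *Electron. J. Statist.*, 2011.
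- J. Kim, T. Nakamaki and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*, 2024.
- Y. Lai and D. Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
- E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
- N. Nishikawa and T. Suzuki. State space models are provably comparable to Transformers in dynamic token selection. *ICLR*, 2025. arXiv:2405.19036.
- S. Okumoto and T. Suzuki. Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *ICLR*, 2022.
- M. Poli et al. Hyena hierarchy: Towards larger convolutional language models. *ICML*, 2023.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
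- S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- M. Zaheer et al. Deep sets. *NeurIPS*, 2017.

# Appendix

## A Auxiliary Lemmas

We compose FNNs by passing each value $y$ as $\eta(y)-\eta(-y)$. This changes sizes by constant factors and preserves membership of the weights in $\mathbb D_m$.

**Lemma A.1 (Truncation).** Let $a$ be admissible and $J\subseteq[d]\times\mathbb N$. Write $\gamma=\gamma_a$, and define $\nu$ and $\Gamma$ by counting over $J$. If $C_a$ is large enough, then for each integer $T\ge1$ there is a finite set $A_T\subseteq\{s:\gamma(s)\le2T\}$ with

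$$
\Big(\sum_{s\notin A_T}2^{-\gamma(s)}\Big)^2\lesssim\Gamma(T)4^{-T},\qquad|\Lambda(A_T)|\lesssim\Gamma(T)2^{T/a^\dagger}.
$$

Moreover, $\Gamma(T)$ and $|A_T|$ are at most $2^{o(T)}$, and $\|u_{A_T}\|_\infty\le2^{o(T)}\|u\|_\infty$ for bounded $u$. All bounds are uniform in $J$.

*Proof.* **Mixed smoothness.** We use the standard device of a hyperbolic cross with modified weights. Restricting $J$ only decreases the sums, so assume that $J$ is the full index set.

Let $a'_\iota=(a_\iota+a^\dagger)/2$ and $A_T=\{s:\langle a',s\rangle\le T\}$. Write $s=(s_1,s')$, where $s_1$ is the coordinate with smoothness $a^\dagger\ge1$. Summing the geometric series in $s_1$ first gives

$$
\begin{aligned}
\sum_{s\notin A_T}2^{-\langle a,s\rangle}&\le2^{1-T}\sum_{s'}2^{-\langle a-a',s'\rangle}=2^{1-T}\prod_{l\ge2}\big(1-2^{-(\bar a_l-a^\dagger)/2}\big)^{-1},\\
\sum_{s\in A_T}2^{|s|}&\le2^{1+T/a^\dagger}\sum_{s'}2^{|s'|-\langle a',s'\rangle/a^\dagger}=2^{1+T/a^\dagger}\prod_{l\ge2}\big(1-2^{-(\bar a_l-a^\dagger)/(2a^\dagger)}\big)^{-1}.
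\end{aligned}
$$

Both products converge by admissibility.

**Anisotropic smoothness.** Summability of the decreasing sequence $1/\bar a_l$ gives $\nu(t)=o(t)$. For $\lambda>0$, summing coordinate by coordinate gives

$$
Z_\lambda(t):=\sum_{\gamma(s)\le t}2^{\lambda|s|}\le(1-2^{-\lambda})^{-\nu(t)}2^{\lambda t/a^\dagger}.
$$

Let $A_T=\{s:\gamma(s)+a^\dagger|s|\le2T\}$. Since $a^\dagger|s|\le\gamma(s)$, this set contains $\{\gamma\le T\}$, which contributes $Z_1(T)$ frequencies. For $l\ge1$, let $E_l=\{s:T+l-1<\gamma(s)\le T+l\}$.

On $E_l\cap A_T$ we have $l\le T$ and $a^\dagger|s|\le T-l+1$. Hence

$$
\sum_{s\in E_l\cap A_T}2^{|s|}\le2^{3(T-l+1)/(4a^\dagger)}Z_{1/4}(T+l)\lesssim C^{\nu(2T)}2^{(T-l/2)/a^\dagger}.
$$

Summing over $l$ bounds $|\Lambda(A_T)|$.

On $E_l\setminus A_T$ we have $a^\dagger|s|>T-l$, so

$$
|E_l\setminus A_T|\le2^{-(T-l)/4}Z_{a^\dagger/4}(T+l)\le C^{\nu(T+l)}2^{l/2}.
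$$

The tail is therefore at most $2^{1-T}\sum_lC^{\nu(T+l)}2^{-l/2}$. In this sum, the terms with $l\le T$ total $O(C^{\nu(2T)})$. The others total $O(1)$, because $\nu(T+l)\le\nu(2l)=o(l)$.

**The last assertions.** The Dirichlet kernel of degree less than $2^j$ has $L^1$ norm $O(1+j)$. Thus $\|\delta_s(u)\|_\infty\le\|u\|_\infty\prod_\iota(1+C_0s_\iota)$ for an absolute constant $C_0\ge1$. It suffices to show that

$$
G(t):=\sum_{\gamma(s)\le t}\prod_\iota(1+C_0s_\iota)\le2^{o(t)}.
$$

In the mixed case, for every $\epsilon>0$,
$$
G(t)\le2^{\epsilon t}\prod_l\sum_{j\ge0}(1+C_0j)2^{-\epsilon\bar a_lj},
$$
and the product is finite. In the anisotropic case, $G(t)\le\prod_l(1+C_0t/\bar a_l)^2$. The logarithm of this product is $o(t)$ by dominated convergence. ∎

**Lemma A.2 (Trigonometric features).** For $m\in\mathbb N$, there is an FNN $\mathrm{Cos}_m$ of constant width and depth $O(m^2)$, with weights in $\mathbb D_{O(m)}$, such that $|\mathrm{Cos}_m(t)-\cos2\pi t|\le2^{-m}$ for $|t|\le2^m$.

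Put $\hat\psi_r(z)=\mathrm{Cos}_m(\langle r,z\rangle)+\mathrm{Cos}_m(\langle r,z\rangle-\frac14)$. Suppose $\|u\|_\infty\le R$ and $N=|\Lambda(A)|\le2^m$. Let $w_r$ be $\langle u,\psi_r\rangle$ rounded to $2^{-m}\mathbb Z$. Then, for $z,\tilde z$ in the cube with $\|z-\tilde z\|_\infty\le2^{-m}$,

$$
\Big|\sum_{r\in\Lambda(A)}w_r\hat\psi_r(\tilde z)-u_A(z)\Big|\lesssim N^22^{-m}. \tag{2}
$$

*Proof.* Let $q=3m+6$, and let $\mathsf t_i$ be the $i$-fold iterate of the tent map. By Yarotsky (2017, Proposition 2 and its proof),
$$
\mathrm{sq}(y)=|y|-\sum_{i=1}^{2q}4^{-i}\mathsf t_i(|y|)
$$
maps $[-1,1]$ into $[0,1]$ and is within $4^{-2q}$ of $y^2$. It has constant width and depth $O(q)$.

Round $\pi$ to $\tilde\pi\in\mathbb D_{2m+3}$, and put $v=2^{1-q}\tilde\pi t$, so that $|v|\le2^{m+3-q}$. Define
$$
y_0=1-\mathrm{sq}(v)/2,\qquad y_{i+1}=2\,\mathrm{sq}(y_i)-1.
$$
All $y_i$ lie in $[-1,1]$. The errors $e_i=|y_i-\cos2^iv|$ satisfy $e_0\le v^4/24+4^{-2q}$ and $e_{i+1}\le4e_i+2\cdot4^{-2q}$. Therefore $e_q\le2^{-2m}/24+2\cdot4^{-q}$. Rounding $\pi$ adds at most $2^{-m-2}$, so $\mathrm{Cos}_m=y_q$ works.

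For $r\in\Lambda_s$ with $s\in A$, we have $\|r\|_1\le\sum_\iota(2^{s_\iota}-1)\le N-1$. Each of the $N$ terms in (2) thus has error $O(N2^{-m})$. ∎

## B Proof of Lemma 3.1

For $l\in[0:K]$, let $r_l(z)=\eta(z-l+1)-\eta(z-l)$. This function equals 1 for $z\ge l$, equals 0 for $z\le l-1$, and is nonincreasing in $l$. All minima and maxima below are coordinatewise. Define

$$
\mathrm{Enc}(z,v)=\big(r_l(z),\,\min\{v,r_l(z)\}\big)_{l\in[0:K]},
$$

and denote its sum over the tokens by $(C_l,Y_l)_l$. The decoder computes $P_0=0$ and

$$
P_i=\max_{l\in[0:K]}\{Y_l-\eta(C_l-i)\},\qquad i\in[k].
$$

We claim that $P_i=v_1+\dots+v_i$. Take $l^*=\lfloor z_i\rfloor$. The gap condition gives $r_{l^*}(z_j)=\mathbf 1\{j\le i\}$. Thus $C_{l^*}=i$, and the term at $l^*$ equals $Y_{l^*}=v_1+\dots+v_i$.

No other term is larger. For $l>l^*$, monotonicity gives $Y_l\le Y_{l^*}$. For $l<l^*$, the map $r\mapsto\min\{v,r\}$ is 1-Lipschitz, so
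$$
Y_l-Y_{l^*}\le C_l-C_{l^*}=\eta(C_l-i).
$$
This proves the claim.

Let $\mathrm{Dec}$ return the differences $P_i-P_{i-1}$, clipped to $[0,1]^d$. A minimum or maximum of two numbers takes $O(1)$ ReLU units. Computing the $dk$ maxima by binary trees gives the stated size. ∎

## C Proof of Theorem 4.3

### C.1 Preparation: candidate networks

A candidate is a tuple $\zeta=(m,U,K,k,A,h)$. The entries $m,U,K,k$ are positive integers with $k\le V+1$. The set $A$ is a nonempty finite set of block indices supported in $[d]\times[k]$. The FNN $h:\mathbb R^{d\times(U+1)}\to\mathbb R$ has dyadic rational weights. We build $\Phi_\zeta$ as follows, padding unused channels with zeros.

**First convolution.** The embedding makes $U+1$ copies of each token, and $\mathsf W=I$. On copy $q\in[0:U]$, set both amplitudes to 1 and both frequencies to $q$. At position $t$ the output is
$$
\sum_{j=0}^U\mathsf H_{qj}x_{t-j},\qquad\mathsf H_{qj}=\operatorname{cas}\frac{2\pi qj}{U+1}.
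$$
This is the discrete Hartley transform. The identity $\operatorname{cas}u\operatorname{cas}v=\cos(u-v)+\sin(u+v)$ gives $\mathsf H^2=(U+1)I$.

**First FNN.** Apply $\mathsf H/(U+1)$, rounded to $m+\lceil\log(2(U+1)^2)\rceil$ fractional bits, and clip to $[0,1]$. The result $\tilde u_t$ is within $2^{-m}$ of $[x_t,\dots,x_{t-U}]$ in every entry. Let $\tilde x_t$ be its first column. Output $\mathrm{Enc}(h(\tilde u_t),\tilde x_t)$.

**Second convolution.** Sum over the last $V+1$ positions.

**Second FNN.** Apply $\mathrm{Dec}$, followed by $(\hat\psi_r)_{r\in\Lambda(A)}$.

To encode $\zeta$, list $m,U,K,k$, the layer sizes of $h$, and the positions and values of the nonzero weights of $h$. Then list the positions and values of the nonzero entries of each $s\in A$. Prefix every list by its length, and write each dyadic number as a numerator and an exponent. Use a fixed prefix code that spends $O(\log(2+|u|))$ bits on an integer $u$. The total length $\ell(\zeta)$ satisfies Kraft's inequality, $\sum_\zeta2^{-\ell(\zeta)}\le1$.

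### C.2 A good candidate

Fix integers $T,T'\ge1$. Let $A$ be the set of Lemma A.1 for $(a,T)$, and $A'$ the set for $(b,T')$. Put $N=|\Lambda(A)|$, $N'=|\Lambda(A')|$, and

$$
\varepsilon=2^{-T'}+\sum_{s\notin A'}2^{-\gamma_b(s)},\qquad k=\min\{V+1,\lceil(2T/c_0)^{1/\alpha}\rceil\}.
$$

By that lemma,

$$
N\lesssim\Gamma(T)2^{T/a^\dagger},\qquad N'\le2^{T'/b^\dagger+o(T')},\qquad\varepsilon\le2^{-T'+o(T')}. \tag{3}
$$

**Proposition C.1.** Suppose Assumption 4.1 holds, $\varepsilon\le1$, and $4\varepsilon k^\beta<c$. There are a candidate $\zeta=(m,U,K,k,A,h)$ and $w\in\mathbb D_m^N$ such that

$$
\|w^\top\Phi_\zeta-F^\circ\|_{2,P_X}^2\lesssim\Gamma(T)4^{-T}+2^{o(T)}k\,(4\varepsilon k^\beta/c)^\kappa .
$$

Here $m\asymp T+T'$ and $U,K\le2^{O(T')}$. The FNN $h$ has depth $O(m^2)$ and $O(N'm^2)$ nonzero weights, all in $\mathbb D_{O(m)}$. Moreover, $\ell(\zeta)\le(|A|+N')m^{O(1)}$.

*Proof.* Take $U=\lceil2^{2T'/c_0}\rceil$. By Assumption 4.1(ii), $\mu_{A'}$ depends only on the last $U+1$ tokens, and $f_A$ only on the first $k$ columns.

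Let $m=C(T+T')$. Choose the integer $C$ so large that the error in (2) is at most $2^{-T}$ for $(f,A)$ and at most $2^{-T'}$ for $(\mu,A')$, and that $2^m\ge R+1$. Let $w$ contain the rounded coefficients of $f_A$. Let $\hat\mu$ be the network approximation of $\mu_{A'}$ from Lemma A.2. Almost surely,

$$
|\hat\mu(\tilde u_{-j})-\mu(X_{-j})|\le\varepsilon\qquad\text{for all }j\in[0:V].
$$

Set $h=\lceil1/\varepsilon\rceil(\hat\mu+2)$ and $K=4\lceil1/\varepsilon\rceil$. All $V+1$ values of $h$ then lie in $[0,K]$.

Let $E$ be the event that $\Delta_i\ge4\varepsilon$ for all $i\le\min\{k,V\}$. On $E$, the top $k$ tokens under $h$ are the top $k$ under $\mu$, in the same order, and the gaps required by Lemma 3.1 are at least 2. The decoder therefore returns the first $k$ columns of $\Pi(X)$ to within $2^{-m}$. By (2),
$$
|w^\top\Phi_\zeta-f_A\circ\Pi|\le2^{-T}\quad\text{on }E.
$$
Assumption 4.1(i) and Lemma A.1 give $\|f_A\circ\Pi-F^\circ\|_{2,P_X}^2\lesssim\Gamma(T)4^{-T}$.

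Outside $E$, the decoder still returns a point of the cube. Hence $|w^\top\Phi_\zeta|\le\|f_A\|_\infty+1\le2^{o(T)}$. Assumption 4.1(iii) and a union bound give $P_X(E^c)\le k(4\varepsilon k^\beta/c)^\kappa$. This proves the error bound.

Every $s$ in $A$ or $A'$ has $|s|=O(m)$. Thus each form $\langle r,\cdot\rangle$ has $O(m)$ nonzero coefficients, each with $O(m)$ bits. Every position in $h$ or $A$ also takes $O(m)$ bits. The size and length bounds follow. ∎

### C.3 Finishing the proof

Let $\kappa=\infty$ and $T'=\lceil C\log T\rceil$. By (3), a large constant $C$ ensures the hypotheses of Proposition C.1. Its second error term is zero, and clipping cannot increase the error.

The numbers $U,K,k,N'$ are $T^{O(1)}$. So are $D$ and the sizes of the first FNN and the decoder. The $N$ features each have constant width, depth $O(T^2)$ and $O(T^2)$ weights. Both FNNs have depth $O(T^2)$, and all parameters lie in $\mathbb D_{O(T)}$. Since $T^{O(1)}\lesssim2^{T/a^\dagger}$, the theorem follows. ∎

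## D Proofs of Theorems 4.4 and 4.5

### D.1 Proof of Theorem 4.4

We use Schmidt-Hieber (2020, Lemma 4). Suppose that $F^\circ$ and all members of a class $\mathcal F$ are bounded by $R$. Let $\mathcal N$ be the sup-norm covering number of $\mathcal F$ at radius $1/n$. Then ERM satisfies

$$
\mathcal R(\hat F)\lesssim\inf_{F\in\mathcal F}\|F-F^\circ\|_{2,P_X}^2+\frac{1+\log\mathcal N}{n}.
$$

For $T=T_n$, the first term is $O(\rho_n)$ by Theorem 4.3.

Fix the depths of the two FNNs, for which there are at most $L^2$ choices. After zero padding, the parameter vector $\vartheta$ has $2^{O(T)}$ entries. At most $S'\lesssim S+D^2\lesssim n\rho_nT^2$ of them are nonzero. With parameters in $\mathbb D_{\bar m}$, counting supports and values gives $\log|\mathcal F|\lesssim S'T$. This proves the second bound.

For real parameters, each elementary layer $G$ satisfies, in sup norms,

$$
\begin{aligned}
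\|G(y,\vartheta)\|&\le\mathsf L(1+\|y\|),\\
\|G(y,\vartheta)-G(y',\vartheta')\|&\le\mathsf L\big(\|y-y'\|+(1+\|y\|)\|\vartheta-\vartheta'\|\big).
\end{aligned}
$$

For an affine layer, with or without ReLU, $\mathsf L\lesssim BW$. For a convolution, $\mathsf L\lesssim B^2D(U_i+1)$, because each filter entry and its derivatives in the parameters are $O(B)$.

By induction over the $O(L)$ layers, the network is $\mathsf L_*$-Lipschitz in $\vartheta$, with
$$
\log\mathsf L_*\lesssim L\log(BW)+\log(DU_1V)\lesssim T^3+\log V.
$$
Discretizing the nonzero parameters at scale $1/(n\mathsf L_*)$ gives $\log\mathcal N\lesssim S'(T^3+\log V)$. This proves the first bound. ∎

### D.2 Proof of Theorem 4.5

**Fitting the last layer.** Mourtada et al. (2021, Theorem 1) prove the following. Suppose that $\Phi\in\mathbb R^N$ has any distribution and $\mathbb E[Y^2\mid\Phi]\le R^2$. Then minimum-norm least squares on $n_1$ samples, clipped to $[-R,R]$, has expected squared prediction error at most
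$$
\inf_w\mathbb E(w^\top\Phi-Y)^2+\frac{8R^2N}{n_1+1}.
$$
Our choice of $R$ meets this condition. Subtracting $\sigma^2$ gives, for every candidate,

$$
\mathcal R(F_\zeta)\le\inf_w\|w^\top\Phi_\zeta-F^\circ\|_{2,P_X}^2+\frac{16R^2|\Lambda(A)|}{n}. \tag{4}
$$

**Choosing the candidate.** A minimizer $\hat\zeta$ exists because only finitely many candidates have length below any given bound. Condition on the first half of the sample. Let $n_2=\lceil n/2\rceil$, $\lambda=4R^2$, $e_\zeta=F_\zeta-F^\circ$, and

$$
Z_\zeta=\sum_{i>\lfloor n/2\rfloor}\big(e_\zeta(X^{(i)})^2-2\xi^{(i)}e_\zeta(X^{(i)})\big).
$$

Then $\hat\zeta$ minimizes $Z_\zeta+\lambda\ell(\zeta)$. For a number $e$ with $|e|\le2R$,

$$
\mathbb E_\xi\exp\Big(-\frac{e^2-2\xi e}{\lambda}\Big)=\exp\Big(-\frac{e^2}\lambda+\frac{2\sigma^2e^2}{\lambda^2}\Big)\le\exp\Big(-\frac{e^2}{2\lambda}\Big)\le1-\frac{e^2}{4\lambda}.
$$

Independence and Kraft's inequality now give

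$$
\mathbb E\sum_\zeta\exp\Big(\frac{n_2\|e_\zeta\|_{2,P_X}^2}{4\lambda}-\frac{Z_\zeta}\lambda-\ell(\zeta)\Big)\le1.
$$

Keep only the term $\hat\zeta$. Bound $Z_{\hat\zeta}+\lambda\ell(\hat\zeta)$ by its value at a fixed $\zeta$, and apply Jensen's inequality. Since $\mathbb EZ_\zeta=n_2\|e_\zeta\|_{2,P_X}^2$, averaging over the first half yields

$$
\mathcal R(\hat F)\le4\mathcal R(F_\zeta)+\frac{4\lambda\ell(\zeta)}{n_2}. \tag{5}
$$

**Balancing the terms.** Let $\kappa<\infty$, and take
$$
T=T_n,\qquad T'=\Big\lceil\frac{b^\dagger\log n}{\kappa b^\dagger+1}\Big\rceil.
$$
The risk is bounded, so we may assume that $n$ is large. Since $k\lesssim(\log n)^{1/\alpha}$, the hypotheses of Proposition C.1 then hold. By (3), and because $|A|=n^{o(1)}$, its candidate satisfies

$$
\Gamma(T)4^{-T}+\frac Nn\lesssim\rho_n,\qquad 2^{o(T)}k(4\varepsilon k^\beta/c)^\kappa+\frac{\ell(\zeta)}n\le n^{-\frac{\kappa b^\dagger}{\kappa b^\dagger+1}+o(1)}.
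$$

Inserting this candidate into (4) and (5) proves the bound.

If $\kappa b^\dagger>2a^\dagger$, the second term is $o(\rho_n)$. If $\kappa=\infty$, Assumption 4.1 also holds with $\kappa=1+2a^\dagger/b^\dagger$, and we apply the bound with that value. ∎

## E Proofs of Theorems 4.6 and 4.7

### E.1 Preparation

We use the following form of Assouad's lemma.

**Lemma E.1.** Fix $P_X$. Let $e_1,\dots,e_N$ be orthogonal in $L^2(P_X)$ with $n\|e_l\|^2\le\sigma^2$. Over the targets $F_\omega=\sum_l\omega_le_l$, $\omega\in\{\pm1\}^N$, the minimax risk is at least $\frac14\exp(-2)\sum_l\|e_l\|^2$.

*Proof.* Let $\hat\omega_l$ be the sign of $\langle\hat F,e_l\rangle$. Bessel's inequality gives
$$
\|\hat F-F_\omega\|^2\ge\sum_l\|e_l\|^2\mathbf 1\{\hat\omega_l\ne\omega_l\}.
$$
Two sample laws that differ only in $\omega_l$ have Kullback–Leibler divergence $2n\|e_l\|^2/\sigma^2\le2$. The two error probabilities of any test between them therefore sum to at least $\frac12\exp(-2)$ (Tsybakov, 2009, Lemma 2.6). Average over $\omega$. ∎

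The next lemma places ordinary regression inside the separated model.

**Lemma E.2.** There is a trigonometric polynomial $\mu$ with $\sum_s2^{\gamma_b(s)}\|\delta_s(\mu)\|_\infty\le1$ that has the following property. For any $k$, any $V\ge5(k-1)$ and any law on $[0,1]^{d\times k}$, some $P_X$ satisfies Assumption 4.1(iii) with $\kappa=\infty$ and gives the first $k$ columns of $\Pi(X)$ that law.

*Proof.* Give the token $x_{-j}$, where $j=5q+e$ and $e\in[0:4]$, the *type* $e$. Define the *label* of a token to be $\cos2\pi u$, where $u$ is its first entry. Tokens of type 0 are arbitrary. A token of type 1 has label $(q+1)^{1-\beta}$. Tokens of types $2,3,4$ have labels $-1,0,1$, respectively.

Let $w\in\mathbb R^5$ list the labels of $x_{-j},\dots,x_{-j-4}$. The type of $x_{-j}$ fixes three coordinates of $w$. Two different types fix at least one common coordinate, and they give it different values. Hence a product $\chi_e(w)$ of four affine functions equals 1 on type $e$ and 0 on the other types.

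Let $l(e)$ be the coordinate occupied by the type 1 token when $x_{-j}$ has type $e$. Set
$$
\mu=\rho\sum_{e=0}^4\chi_e(w)\,(w_{l(e)}-2e).
$$
This is a trigonometric polynomial, so it satisfies the norm bound for a small constant $\rho>0$.

The score of $x_{-5q-e}$ is $\rho((q'+1)^{1-\beta}-2e)$, where $q'=q$ for $e\le1$ and $q'=q+1$ otherwise. Tokens are thus ranked first by type and then by $q$. Gaps between types are at least $\rho$. Within a type, this token has overall rank $i\ge q+1$, and the gap below it is at least
$$
\rho(\beta-1)(q+3)^{-\beta}\ge\rho(\beta-1)(3i)^{-\beta}.
$$
Finally, give $x_0,x_{-5},\dots,x_{-5(k-1)}$ the prescribed law. ∎

We also need bounded interpolants. For $Q$ a power of two and $\omega\in[-1,1]^Q$, define

$$
g_\omega(u)=\sum_{l=0}^{Q-1}\omega_l\mathcal K(u-l/Q),\qquad\mathcal K(u)=\cos(6\pi Qu)\Big(\frac{\sin\pi Qu}{Q\sin\pi u}\Big)^2.
$$

The squared factor is a normalized Fejér kernel of degree $Q-1$, whose $Q$ translates sum to one. Thus $g_\omega(l/Q)=\omega_l$ and $\|g_\omega\|_\infty\le1$. All frequencies satisfy $2Q<|r|<4Q$, so $g_\omega$ lies in the single block $s=\log(4Q)$. Bernstein's inequality gives $\|g_\omega'\|_\infty\le8\pi Q$.

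### E.2 Proof of Theorem 4.6

**(i)** Let $(i^*,j^*)$ index the smallest entry of $a$. Use Lemma E.2 to make $z=\Pi(X)_{i^*j^*}$ uniform on $\{l/Q:0\le l<Q\}$. Let
$$
f_\omega=\tau g_\omega(z),\qquad\tau=\min\{1,R_0\}(4Q)^{-a^\dagger}.
$$
Assumption 4.1 holds. In Lemma E.1 take $e_l=\tau\mathbf 1\{z=l/Q\}$, so that $\|e_l\|^2=\tau^2/Q$. A sufficiently large $Q\asymp n^{1/(2a^\dagger+1)}$ gives $\mathcal R_n^*\gtrsim\tau^2\asymp n^{-2a^\dagger/(2a^\dagger+1)}$.

**(ii)** We use tokens whose $d$ entries are equal, and identify them with scalars. Let $Q\ge8$, $\rho=2^{-b^\dagger-1}$ and $\tau=\frac\rho8(4Q)^{-b^\dagger}$. Let $I=\{l:1/8<l/Q\le1/4\}$. Take $\omega_l=\pm1$ on $I$ and $\omega_l=0$ elsewhere. Define

$$
\mu_\omega(X)=\rho\cos2\pi x_0+\tau g_\omega(x_0),\qquad f(z)=\rho'\sin2\pi z_{11},\qquad\rho'=\min\{R_0,2^{-a_{11}}\},
$$

where $\mu_\omega$ reads the entry with smoothness $b^\dagger$. Both functions lie in the required unit balls.

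The input distribution does not depend on $\omega$. With probability $\tau^\kappa$, draw $l$ uniformly from $I$ and set $(x_0,x_{-1})=(l/Q,1-l/Q)$. Otherwise set $(x_0,x_{-1})=(0,1/4)$. For $j\ge2$, set $x_{-j}=(5-j^{1-\beta})/12\in[1/3,5/12]$.

We check the margin condition. The scores of $x_0$ and $x_{-1}$ are at least $-\rho/8$, and all others are at most $-3\rho/8$. Hence $\Delta_2\ge\rho/4$. Since $b^\dagger\ge1$, the derivative of $\mu_\omega$ on $[1/3,5/12]$ is at most
$$
-\pi\rho+8\pi Q\tau\le-2\rho.
$$
It follows that $\Delta_i\ge\rho(\beta-1)i^{-\beta}/6$ for $i\ge3$. Finally, $\Delta_1=\tau$ on the event of probability $\tau^\kappa$, and $\Delta_1\ge\rho/2$ otherwise. For small $c$ this gives
$$
P_X(\Delta_1<ct)=\tau^\kappa\mathbf 1\{\tau<ct\}\le t^\kappa.
$$

When $x_0=l/Q$ with $l\in I$, the score of $x_0$ exceeds that of $x_{-1}$ by $\tau\omega_l$. Therefore
$$
F^\circ=\sum_{l\in I}\omega_le_l,\qquad e_l=\rho'\sin(2\pi l/Q)\mathbf 1\{x_0=l/Q\}.
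$$
Here $\|e_l\|^2\asymp Q^{-1-\kappa b^\dagger}$. For a sufficiently large $Q\asymp n^{1/(\kappa b^\dagger+1)}$, Lemma E.1 gives $\mathcal R_n^*\gtrsim Q^{-\kappa b^\dagger}$, as claimed.

**(iii)** Put $a_{1j}=b_{1j}=4^{u+1}$ for $2^u\le j<2^{u+1}$, $u\ge0$. Then $a_{1j}\ge j^2$ and $a^\dagger=2$. For $q\in\mathbb N$, let
$$
T=4^q,\qquad k=2^q-1,\qquad V=5k,\qquad A=\{s:\gamma_a(s)\le T\}.
$$
Exactly the first $k$ coordinates occur in $A$. For these, $T/a_{1j}$ is a positive integer, and $\sum_{j\le k}T/a_{1j}=(T-\sqrt T)/2$. Consequently,

$$
N:=|\Lambda(A)|=\prod_{j\le k}\big(2^{T/a_{1j}+1}-1\big)\ge(3/2)^k2^{(T-\sqrt T)/2}=\tfrac23(9/8)^{\sqrt T/2}2^{T/2}.
$$

We also have $N\le2^{T/2+\sqrt T}$.

Use Lemma E.2 to make the top $k$ tokens independent and uniform, and let
$$
f_\omega=2^{-T}N^{-1/2}\sum_{r\in\Lambda(A)}\omega_r\psi_r .
$$
Parseval's identity gives $\sum_s4^{\gamma_a(s)}\|\delta_s(f_\omega)\circ\Pi\|_{2,P_X}^2\le1$. For large $q$, we have $\|f_\omega\|_\infty\le2^{-T}\sqrt{2N}\le R_0$.

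Take $n=\lfloor\sigma^2N4^T\rfloor$, so that $\log n\asymp T$. Lemma E.1 gives
$$
\mathcal R_n^*\gtrsim4^{-T}\gtrsim n^{-4/5}(9/8)^{2\sqrt T/5}.\qquad∎
$$

### E.3 Proof of Theorem 4.7

Let $\mu(X)=2^{-b_{11}}\cos2\pi(x_0)_1$. Let the first entries of the last $V+1$ tokens be a uniformly random permutation of numbers $u_1,\dots,u_{V+1}$ with $\cos2\pi u_i=i^{1-\beta}$. The scores are then separated.

Let the second entries $v=(v_0,\dots,v_V)$ be independent of the permutation, with density $p(v)=\prod_j(1-\cos2\pi v_j)$ on the cube. Set all other entries of $X$ to zero. Take $f(z)=\rho\sin2\pi z_{21}$, where $\rho=\min\{R_0,2^{-a_{21}}\}$. Then $F^\circ=\rho\sin2\pi v_j$, where the lag $j$ of the top token is uniform on $[0:V]$.

The embedding and the first convolution are affine. Given the permutation, a one-layer SSM is therefore a bounded function $G(\mathsf Av)$, where $\mathsf A\in\mathbb R^{D\times(V+1)}$ does not depend on the permutation. Let $\mathsf P$ be the orthogonal projection onto $\ker\mathsf A$, and let $y$ be its $j$-th column. Then $y_j=\|y\|_2^2=\mathsf P_{jj}$.

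We integrate by parts, as in the van Trees inequality. Put $\Xi=\langle y,\nabla p(v)\rangle/p(v)$. The variables $\partial_{v_l}p/p$ are independent and centered with variance $4\pi^2$, so $\mathbb E\Xi^2=4\pi^2\mathsf P_{jj}$.

The density $p$, extended by zero, is $C^1$ and compactly supported. Since $G(\mathsf Av)$ is constant along lines parallel to $y$, we have $\mathbb E[G\Xi]=0$. Also,
$$
\mathbb E[\rho\sin(2\pi v_j)\,\Xi]=-2\pi\rho\,y_j\,\mathbb E\cos2\pi v_j=\pi\rho\,\mathsf P_{jj}.
$$
By the Cauchy–Schwarz inequality, the conditional squared error is at least $\rho^2\mathsf P_{jj}/4$. Averaging over $j$ and using $\operatorname{tr}\mathsf P\ge V+1-D$ completes the proof. ∎
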